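# Multistep RNE: first- and higher-order diffusion density ratios without extra score evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time control of a diffusion model requires the ratio of its marginal densities at the two ends of a sampled trajectory. The Radon–Nikodym Estimator (RNE) of He et al. (2025) computes this ratio from the scores that the sampler has already evaluated, with a log-error of order $\sqrt{\Delta t}$. We show that the same information supports much faster rates. For Lipschitz scores, a secant correction with no tuning parameter has error $O(d\,\Delta t)$ in dimension $d$, down to time zero. Among estimators that tolerate score error, neither this order nor the factor $d$ can be improved. If the trajectory stops at a positive noise level, a multistep version has error $O(\Delta t^k)$ for any prescribed $k$ and every data distribution. Both estimators apply to controlled trajectories, use no additional network evaluation, and need no accuracy of the learned score's derivatives.

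## 1 Introduction and Background

A diffusion model generates data by reversing a noising process with marginals $p_t$. Its network approximates the score $\nabla\log p_t$ but does not return $p_t$. Annealing, guidance and model composition by sequential Monte Carlo (SMC) need these densities for their importance weights (Skreta et al., 2025b; He et al., 2025).

One route to them is the probability flow ODE (Song et al., 2021), which needs the divergence of the network. Another makes a separate set of score queries for each density value (Chewi et al., 2025). The Itô density estimator (Karczewski et al., 2025; Skreta et al., 2025a) and RNE avoid both costs, because they read the density ratio off the sampling trajectory.

He et al. (2025, Propositions 3.1 and 3.2) bound the $L^2$ error of RNE by $O(\sqrt{\Delta t})$, and that of the resulting log-weights by $O(\epsilon_{\rm score}+\sqrt{\Delta t})$. Their proof uses Lipschitz coefficients and bounded moments. To our knowledge, this is the best rate proved for an estimator that uses only the scores along the trajectory.

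The missing term involves the Hessian of $\log p_t$. Existing remedies obtain the Hessian from Jacobian–vector products (Akhtar et al., 2026), or learn the divergence with a second network (Jagwani et al., 2026). For guidance, Rissanen et al. (2025) estimate curvature from consecutive score evaluations. We combine that idea with a martingale correction.

**Our contributions.** We keep the sampler and its score evaluations fixed, and change only how the ratio is computed.

- **First order for Lipschitz scores.** The secant RNE replaces $\sqrt{\Delta t}$ by $\Delta t$, with explicit dependence on the dimension, the Lipschitz constant and the control (Proposition 3.1). RNE itself has order exactly $1/2$ (Proposition 3.4).
- **Every order for arbitrary data.** At a positive final noise level, we obtain order $k$ for every $k$, with no assumption on the data distribution (Proposition 3.2).
- **Optimality.** The rate $d\,\Delta t$ is optimal on uniform grids, in the sense of Proposition 3.5.

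## 2 Methods

### 2.1 Setting

Let $\mu$ be the data distribution on $\mathbb R^d$, and put
$$p_t=\mu*\mathcal N(0,tI),\qquad u_t=\log p_t,\qquad s_t=\nabla u_t,\qquad H_t=\nabla^2u_t .$$
Fix a grid $t_0>\dots>t_N\ge0$, with $T=t_0-t_N$, $h_n=t_n-t_{n+1}$ and $h=\max_n h_n$. The sampler is
$$X_{n+1}=X_n+h_na_n+\sqrt{v_n}\,\xi_n,\qquad 0\le n<N. \tag{1}$$
The state $X_n$, the drift $a_n$ and the learned score value $\hat s_n$ are adapted to a filtration $(\mathcal F_n)$. The noise $\xi_n\sim\mathcal N(0,I)$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. The drift is otherwise arbitrary. The variances $v_n>0$ are deterministic, and for some $K\ge1$,
$$h_n\ge h/K,\qquad |v_n/h_n-1|\le Kh/T. \tag{2}$$
An estimator observes the trajectory, its drifts and $\hat s_0,\dots,\hat s_{N-1}$. Its target is
$$\ell=\log p_{t_N}(X_N)-\log p_{t_0}(X_0).$$

This covers the usual linear noising processes $\mathrm dZ_\tau=\kappa_\tau Z_\tau\,\mathrm d\tau+\sigma_\tau\,\mathrm dW_\tau$, with scalar $C^1$ coefficients and $\sigma>0$ on the time window. Put $\alpha_\tau=\exp\int_0^\tau\kappa$ and $t(\tau)=\int_0^\tau\sigma^2/\alpha^2$. Then $Z_\tau/\alpha_\tau\sim p_{t(\tau)}$, so log-densities change by a known constant. A backward Euler–Maruyama step becomes (1) with $v_n=\sigma_\tau^2\Delta t/\alpha_{\tau-\Delta t}^2$, and (2) holds with $h\asymp\Delta t$.

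We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. An integer subscript denotes evaluation on the trajectory, so $s_n=s_{t_n}(X_n)$ and $H_n=H_{t_n}(X_n)$. The score error and the control are measured by
$$e_n=\hat s_n-s_n,\quad \epsilon_q^2=\sum_{n<N}h_n\|e_n\|_q^2,\qquad c_n=a_n-s_n,\quad U^2=T\max_{n<N}\|c_n\|_4^2 .$$

### 2.2 Secant RNE

The ratio of Gaussian denoising and noising kernels gives the basic estimator
$$\hat\ell^{\,0}=\sum_{n<N}\Big(\hat s_n\cdot(X_{n+1}-X_n)-\frac{h_n}2|\hat s_n|^2\Big).$$
For a symmetric matrix $B$, let $\mathsf q_n(B)=\frac{h_n}2(\xi_n^\top B\xi_n-\operatorname{tr}B)$. The basic estimator omits the Milstein term $\mathsf q_n(H_n)$. Each difference of consecutive scores reveals approximately $H_n\xi_n$, and we use these observations to track the Hessian.

> **Definition 2.1 (Secant RNE).** Let $\operatorname{sym}A=(A+A^\top)/2$ and $B_0=0$. For $n\le N-2$, set
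> $$g_n=\frac{\hat s_{n+1}-\hat s_n}{\sqrt{h_n}}-B_n\xi_n,\qquad B_{n+1}=B_n+\frac{\operatorname{sym}(g_n\xi_n^\top)}{d+|\xi_n|^2}.$$
> The estimator is $\hat\ell^{\rm sec}=\hat\ell^{\,0}+\sum_{n<N}\mathsf q_n(B_n)$.

The update costs $O(d^2)$ arithmetic per step, or $O(nd)$ at step $n$ if the low-rank factors are stored.

Dividing by $\sqrt{h_n}$ amplifies score error. However, $B_n$ is fixed before $\xi_n$ is drawn. For any adapted, square-integrable symmetric matrices $D_n$, martingale orthogonality gives
$$\Big\|\sum_n\mathsf q_n(D_n)\Big\|_2^2=\frac12\sum_nh_n^2\,\mathbb E|D_n|^2, \tag{3}$$
and the factor $h_n^2$ cancels the amplification.

### 2.3 RNE of Order $k$

For higher order, we approximate the whole denoising kernel and recover its unknown constant by normalisation. Let $\gamma$ denote integration against $\mathcal N(0,I)$, and write $\overline F=F-\gamma(F)$. Let $\varphi_v$ be the density of $\mathcal N(0,vI)$. Define
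$$y_n(z)=X_n+h_na_n+\sqrt{v_n}\,z,\qquad \psi_n(z)=\log\frac{\varphi_{h_n}(y_n(z)-X_n)}{\varphi_{v_n}(\sqrt{v_n}\,z)},$$
$$F_n(z)=u_{t_{n+1}}(y_n(z))-u_{t_n}(X_n)+\psi_n(z),\qquad G_n=\overline{F_n}.$$
The function $\psi_n$ is a known quadratic. Since $p_{t_n}=p_{t_{n+1}}*\varphi_{h_n}$, we have $\gamma(e^{F_n})=1$. Hence $\gamma(F_n)=-\log\gamma(e^{G_n})$, and
$$\ell=\sum_{n<N}\Big(G_n(\xi_n)-\log\gamma(e^{G_n})-\psi_n(\xi_n)\Big). \tag{4}$$
Moreover, $G_n$ is determined by the score:
$$G_n=\overline{\mathcal I_ns_{t_{n+1}}+\psi_n},\qquad \mathcal I_nf(z)=\int_0^1\sqrt{v_n}\,z\cdot f(y_n(rz))\,\mathrm dr .$$

We replace this score by a polynomial fitted to nearby evaluations. Let $m=2k-1$, let $\mathcal P$ be the polynomials of degree at most $m$ on $\mathbb R\times\mathbb R^d$, and let $M=\dim\mathcal P+m$. *Block* $j\ge 0$ starts at index $b=jM$ and exists if $b+M\le N-1$. Its coordinates are
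$$\chi_j(t,x)=\big((t_b-t)/h,\ (x-X_b)/\sqrt h\big).$$
Its *nodes* are $\chi_j(t_{b+i},X_{b+i})$ for $1\le i\le M$. Its *noise nodes* are the same points with the drift terms of (1) deleted. Let $\hat P_j\in\mathcal P^d$ be the minimum-norm least-squares fit to the values $\hat s_{b+i}$ at the nodes.

Fix $\delta=\delta(d,k,K)>0$ as in Lemma C.3. Call the block *good* if $|\xi_b|,\dots,|\xi_{b+M-1}|<1/\delta$ and the matrix of monomials evaluated at the noise nodes has least singular value greater than $2\delta$.

> **Definition 2.2 (RNE of order $k$).** At step $n$, choose the last good block $j$ with $b+M\le n$. If there is none, choose the first good block. Set
> $$\hat G_n=\overline{\mathcal I_n\big[\hat P_j(\chi_j(t_{n+1},\cdot))\big]+\psi_n}.$$
> Use the fallback $\hat G_n=0$ if no block is good, or if $|a_i|>h^{-1/4}$ for some $i\le\max(n,b+M-1)$. With $\Xi(x)=\sum_{i=0}^{2k+2}x^i/i!$ and $\Lambda(G)=\log\gamma(\Xi(G))$, the estimator is
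> $$\hat\ell^{(k)}=\sum_{n<N}\Big(\hat G_n(\xi_n)-\Lambda(\hat G_n)-\psi_n(\xi_n)\Big).$$

Each $\hat G_n$ is a polynomial, so all these integrals reduce to Gaussian moments. The estimator runs online once the first good block is complete.

## 3 Convergence Analysis

Part of the score error enters RNE and the secant RNE in the same way, through
$$\mathcal S=\sum_{n<N}h_n\Big(c_n\cdot e_n-\frac12|e_n|^2\Big).$$
By Hölder's inequality, $\|\mathcal S\|_q\le U\epsilon_{2q}+\epsilon_{2q}^2/2$ for $q\in\{1,2\}$.

**Proposition 3.1 (First order).** *Assume (2), and that $s_t$ is $L$-Lipschitz for $t\in[t_N,t_0]$, with $Lh\le1/2$. The case $t_N=0$ is allowed. Put $\bar d=(1+LT)d+U^2$. Then*
$$\|\hat\ell^{\rm sec}-\ell-\mathcal S\|_2\le C\,(L\bar d\,h+\epsilon_2),$$
*where $C$ depends only on $K$. In particular, for $q\in\{1,2\}$,*
$$\|\hat\ell^{\rm sec}-\ell\|_q\le C\,L\bar d\,h+C\epsilon_2+U\epsilon_{2q}+\tfrac12\epsilon_{2q}^2 .$$

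When $L,T=O(1)$ and $U^2=O(d)$, the discretisation error is $O(dh)$. If $|c_n|$ and $|e_n|$ are bounded, then $\|\mathcal S\|_2=O(\epsilon_2)$. The bound then has the form of Proposition 3.2 of He et al., with $\Delta t$ in place of $\sqrt{\Delta t}$. We keep $\mathcal S$ explicit because second moments of $e_n$ alone do not control $\sum_n h_n|e_n|^2$ in $L^2$.

**Proposition 3.2 (Every order).** *Let $\mu$ be any probability measure, and fix $t_0>t_N>0$. Assume (2), and that every moment of $X_n$ and $a_n$ is bounded uniformly in $n$ and the grid. For each integer $k\ge1$, each $q\ge1$ and all sufficiently small $h$,*
$$\|\hat\ell^{(k)}-\ell\|_q\le C\,\big(h^k+\epsilon_{2q}+\epsilon_{2q}^2\big).$$
*The constant depends only on $k,q,d,K,t_0,t_N,\mu$ and the moment bounds.*

These results transfer to both quantities analysed by He et al.

**Corollary 3.3.**

1. *Suppose an SMC log-weight equals $\sum_i\beta_i\ell_i$ plus computable terms, where $\ell_i$ is the log-density ratio of model $i$. This includes annealing, reward-tilting, guidance and products. Substituting either estimator gives an error of at most $\sum_i|\beta_i|$ times the largest of the corresponding bounds above.*
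2. *Consider a linear noising process as in Section 2.1, with exact and uniformly Lipschitz scores. Let $Y$ be its denoising process, started from a law with all moments, and let $R(Y)$ be the exact ratio of marginal densities at its endpoints. Let $\hat Y$ be the Euler–Maruyama approximation with the same start and Brownian motion. Then, in the original variables,*
$$\|\log R(Y)-\hat\ell^{\rm sec}(\hat Y)\|_2=O(\Delta t).$$

A sharper analysis of RNE could not give these rates. For $v_n=h_n$, RNE with a Gaussian reference $\pi_t=\pi_0*\mathcal N(0,tI)$ is
$$\log R^N=\hat\ell^{\,0}-\hat\ell^{\,0,\pi}+\ell^\pi,$$
where the superscript $\pi$ means that the reference and its exact score replace the model.

**Proposition 3.4 (RNE has order exactly one half).** *Let $v_n=h_n$, and let both $p$ and $\pi$ satisfy the assumptions of Proposition 3.1, with $L$ and $\bar d$ bounded. Then*
$$\log R^N-\ell=\mathcal S-\sum_n\mathsf q_n(H_n-H_n^\pi)+O_{L^2}(h+\epsilon_2).$$
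*In particular, take exact scores, $\mu=\mathcal N(0,2I)$, $\pi_0=\mathcal N(0,I)$ and a uniform grid on $[0,1]$. Then $\|\log R^N-\ell\|_2\asymp\sqrt{dh}$ as $h\to0$.*

For the lower bound, let $\mathcal C$ be the class of instances with $X_0=0$, $a_n=0$, $v_n=h_n=h$, $t_N=0$, $T\le1$, $L=3$, $\sup_t|s_t(0)|\le1$ and $\epsilon_4\le1$. Consider guarantees of the form
$$\mathbb E|\hat\ell-\ell|\le A\epsilon_4+Bh\qquad\text{whenever }h\le h_0, \tag{5}$$
where $A,B,h_0>0$ may depend on $d$. On $\mathcal C$ we have $U^2=O(d)$. The secant RNE therefore satisfies (5) with $A=O(\sqrt d)$ and $B=O(d)$.

**Proposition 3.5 (Optimality).** *Let $\hat\ell$ be any estimator, possibly randomised.*

1. *If (5) holds on the instances of $\mathcal C$ with $T=1$, then $B\ge1/(400\log(2+A))$. Thus $Bh$ cannot be replaced by $o(h)$.*
2. *If $d\ge4$ and (5) holds on all of $\mathcal C$, then $B\ge d/160$, whatever the value of $A$.*

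Part 1 also shows that Proposition 3.2 cannot hold uniformly over Lipschitz scores down to $t_N=0$ when $k\ge2$. All proofs are in Appendix C.

## 4 Conclusion

The square-root rate of RNE comes from using each score evaluation for a single step. Reusing earlier evaluations gives the optimal first-order rate for Lipschitz scores, and every order at positive noise levels. The corrections are centred against fresh noise, so their sensitivity to score error does not grow as the grid is refined.

# Appendix

## A Limitations

Our results are theoretical, and we report no experiments.

- The secant RNE needs about $d$ steps to learn the Hessian, so its gain appears when $N\gg d$.
- The order-$k$ estimator uses blocks of length about $d^{2k-1}$, and we do not track how its constants depend on $d$ and $t_N$.
- The lower bounds use slightly inexact scores, and the bound on the dimension factor uses short time windows.
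- As in Propositions 3.1 and 3.2 of He et al., we bound errors along one trajectory and measure score error under that trajectory's law. We do not analyse resampling.

## B Connection to Other Approaches

**Curvature from the trajectory.** The closest algorithmic idea is Free Hunch (Rissanen et al., 2025), which applies BFGS updates along a sampling trajectory to estimate denoiser covariances for guidance. Our update is a symmetrised normalised least-mean-squares step (Nagumo and Noda, 1967), related to Broyden's method (1965). Dharangutte and Musco (2021) reuse information across slowly changing matrices for trace estimation. Our contribution is the use of such estimates in density ratios, and the resulting rates.

**More accurate kernels.** He et al. observe empirically that better kernel variances improve RNE. Akhtar et al. (2026) show that full covariance matching reduces path KL from order $1/N$ to $1/N^2$, and implement it with Jacobian–vector products. The high-accuracy samplers of Chen et al. (2026) and Gatmiry et al. (2026) choose their own query points and bound the error of the sampled law. The latter also uses polynomial approximation of the score. Strasman et al. (2026) study error propagation in SMC-guided sampling.

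**Proof tools.** The Milstein correction is classical (Kloeden and Platen, 1992). The Itô equations for the score and Hessian are standard in stochastic localisation; see Benton et al. (2024). The random-matrix conditioning in Proposition 3.5(2) follows lower bounds for trace estimation, such as Jiang et al. (2021).

## C Proofs

### C.1 Convergence Rate of the Secant RNE

*Proof of Proposition 3.1.* Here $\lesssim$ hides constants depending only on $K$. We may assume $U,\epsilon_2<\infty$. Put $\lambda=1+LT$ and $\eta=L\bar d\,h$, and note that $N\le KT/h$.

**Step 1: interpolation.** Let $r_n=t_0-t_n$. By adding independent Brownian bridges, construct a Brownian motion $W$ with $W_{r_{n+1}}-W_{r_n}=\sqrt{h_n}\,\xi_n$. On $[r_n,r_{n+1})$, use the filtration generated by $\mathcal F_n$ and the past of $W$, and set
$$X(r)=X_n+(r-r_n)a_n+W_r-W_{r_n}.$$
At $r_{n+1}$ the path jumps to $X_{n+1}$ by $J_n=(\sqrt{v_n}-\sqrt{h_n})\xi_n$. By (2), $|\sqrt{v_n}-\sqrt{h_n}|\le K\sqrt{h_n}\,h/T$, so
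$$\sum_n\|J_n\|_4\lesssim\sqrt{dh}. \tag{6}$$

Write $u(r),s(r),H(r)$ for the values at $(t_0-r,X(r))$, and let $c(r)=a_n-s(r)$. Let $\nabla_w$ denote the spatial derivative in direction $w$. We have $\partial_tu=\frac12\Delta u+\frac12|\nabla u|^2$. Differentiating this equation and applying Itô's formula gives, between jumps,
$$\begin{aligned}
\mathrm du&=s\cdot\mathrm dW+\tfrac12(|a_n|^2-|c|^2)\,\mathrm dr,\\
\mathrm ds&=H\,\mathrm dW+Hc\,\mathrm dr,\\
\mathrm dH&=\textstyle\sum_i\partial_iH\,\mathrm dW^i+(\nabla_cH-H^2)\,\mathrm dr.
\end{aligned}\tag{7}$$
The first two identities extend to $r\uparrow T$ even if $t_N=0$. Indeed, $u_t\to u_0$ locally uniformly, and so do the gradients, since they are uniformly Lipschitz.

Apply the Burkholder–Davis–Gundy (BDG) inequality, whose constants do not depend on $d$, and Grönwall's inequality to the second line of (7). This gives $\|c(r)\|_4\lesssim\|c_n\|_4+L\sqrt{dh}$. With $\bar c=\sup_r\|c(r)\|_4$, it follows that
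$$T\bar c^{\,2}\lesssim\bar d,\qquad \|s(r)-s_n\|_4\lesssim L\sqrt{dh}+Lh\bar c\lesssim L\sqrt{h\bar d}\quad(r_n\le r<r_{n+1}). \tag{8}$$

**Step 2: variation of the Hessian.** Lemma C.1 below gives
$$|\nabla_wH_t|\le6L\,\omega(t)|w|,\qquad \omega(t)=(t-t_N)^{-1/2}+\sqrt L .$$
For $r<T$, write $H(r)=H(0)+\mathsf M(r)+\mathsf A(r)$. Here $\mathsf M$ is the stochastic integral in (7), and $\mathsf A$ collects the drift and the jumps.

Let $V_n$ be the $L^2$ norm of the total variation of $\mathsf A$ over step $n$. Let $Q_n$ be the supremum of $\mathbb E|H(r)-H_n|^2$ over that step. In both definitions, include the jump at $r_{n+1}$ when $n\le N-2$.

We have $\int_{t_N}^{t_0}\omega\le3\sqrt{\lambda T}$, and $\omega(t_{n+1})\lesssim h^{-1/2}$ for $n\le N-2$. Using (6), (8), $|H^2|\le L^2\sqrt d$ and $\lambda d\le\bar d$, we obtain
$$V:=\sum_nV_n\lesssim L\bar c\sqrt{\lambda T}+L^2T\sqrt d+L\sqrt d\lesssim L\sqrt{\lambda\bar d}\le L\bar d/\sqrt d .$$

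The integrand of $\mathsf M$ is bounded on compact subsets of $[0,T)$, so $\mathsf M$ is a square-integrable martingale there. Since $|H|\le L\sqrt d$, we have $\|\mathsf M(r)\|_2\le2L\sqrt d+V$. Orthogonality of its increments gives $\sum_nQ_n\le2(2L\sqrt d+V)^2+2V^2$. Therefore
$$h^2d\,\Big(V^2+\sum_nQ_n\Big)\lesssim\eta^2. \tag{9}$$

**Step 3: expansion with the true Hessian.** On step $n$, define
$$\rho(r)=s(r)-s_n-H_n(W_r-W_{r_n})=\int_{r_n}^r(H-H_n)\,\mathrm dW+\int_{r_n}^rHc\,\mathrm dr'.$$
Let $\rho_n=\sup\|\rho(r)\|_2$ over $r_n\le r<r_{n+1}$. Then $\rho_n^2\le2hQ_n+2L^2h^2\bar c^{\,2}$, so (8) and (9) imply
$$h\sum_n\rho_n^2\lesssim\eta^2. \tag{10}$$

Use $\mathsf q_n(H_n)=\int_{r_n}^{r_{n+1}}H_n(W_r-W_{r_n})\cdot\mathrm dW_r$, the identity $a_n-\hat s_n=c_n-e_n$, and the first line of (7). They give
$$\hat\ell^{\,0}+\sum_n\mathsf q_n(H_n)-\ell=\mathcal S+\mathcal R_1+\mathcal R_2+\mathcal R_3,$$
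where
$$\mathcal R_1=\sum_n\int_{r_n}^{r_{n+1}}(e_n-\rho)\cdot\mathrm dW,\qquad \mathcal R_2=\frac12\sum_n\int_{r_n}^{r_{n+1}}(|c|^2-|c_n|^2)\,\mathrm dr,$$
$$\mathcal R_3=\sum_n\big[\hat s_n\cdot J_n-u_{t_{n+1}}(X_{n+1})+u_{t_{n+1}}(X_{n+1}-J_n)\big].$$

Itô's isometry and (10) give $\|\mathcal R_1\|_2\lesssim\epsilon_2+\eta$.

Each integral in $\mathcal R_2$ equals $\int_{r_n}^{r_{n+1}}(r_{n+1}-r)\,\mathrm d|c|^2$, where
$$\mathrm d|c|^2=-2c^\top H\,\mathrm dW+(|H|^2-2c^\top Hc)\,\mathrm dr .$$
Hence $\|\mathcal R_2\|_2\lesssim hL\sqrt T\,\bar c+hT(L^2d+L\bar c^{\,2})\lesssim\eta$.

The $n$th term of $\mathcal R_3$ is
$$e_n\cdot J_n+\big(s_n-s(r_{n+1}-)\big)\cdot J_n+O(L|J_n|^2).$$
The terms $e_n\cdot J_n$ are martingale differences, and their sum has $L^2$ norm at most $K\epsilon_2$. By (6) and (8), the other terms contribute $\lesssim L\sqrt{h\bar d}\sqrt{dh}\le\eta$. We conclude that
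$$\Big\|\hat\ell^{\,0}+\sum_n\mathsf q_n(H_n)-\ell-\mathcal S\Big\|_2\lesssim\epsilon_2+\eta. \tag{11}$$

**Step 4: tracking the Hessian.** Let $D_n=H_n-B_n$. For $n\le N-2$, we have $g_n=D_n\xi_n+\zeta_n$, where
$$\sqrt{h_n}\,\zeta_n=e_{n+1}-e_n+\rho(r_{n+1}-)+\big(s_{n+1}-s(r_{n+1}-)\big).$$
The last bracket has norm at most $L|J_n|$. By (6) and (10),
$$h^2\sum_{n\le N-2}\mathbb E|\zeta_n|^2\lesssim\epsilon_2^2+\eta^2. \tag{12}$$

Put $w=d+|\xi_n|^2$, $\Theta=B_{n+1}-B_n$ and $\Gamma=H_{n+1}-H_n$, so that $D_{n+1}=D_n-\Theta+\Gamma$. Since $D_n$ is symmetric, $\langle D_n,\Theta\rangle=(D_n\xi_n)\cdot g_n/w$. Also $|\Theta|^2\le|g_n|^2/w$. Consequently
$$|D_n-\Theta|^2\le|D_n|^2-\frac{|D_n\xi_n|^2-|\zeta_n|^2}{w},$$
$$2|\langle\Theta,\Gamma\rangle|\le\frac14|\Theta|^2+4|\Gamma|^2\le\frac{|D_n\xi_n|^2+|\zeta_n|^2}{2w}+4|\Gamma|^2.$$
Combining these gives the pathwise inequality
$$|D_{n+1}|^2\le|D_n|^2-\frac{|D_n\xi_n|^2}{2w}+\frac{3|\zeta_n|^2}{2d}+2\langle D_n,\Gamma\rangle+5|\Gamma|^2 .$$
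It requires no independence between $\zeta_n$ and $\xi_n$.

By rotational invariance and Cauchy–Schwarz,
$$\mathbb E\Big[\frac{|D_n\xi_n|^2}{w}\,\Big|\,\mathcal F_n\Big]=\frac{|D_n|^2}{d}\,\mathbb E\frac{|\xi_n|^2}{w}\ge\frac{|D_n|^2}{d}\cdot\frac{d^2}{\mathbb E[|\xi_n|^2w]}=\frac{|D_n|^2}{2d+2}.$$
Step 2 gives $\|\mathbb E[\Gamma\mid\mathcal F_n]\|_2\le V_n$ and $\mathbb E|\Gamma|^2\le Q_n$. Thus $x_n=\mathbb E|D_n|^2$ satisfies
$$x_{n+1}\le\Big(1-\frac1{8d}\Big)x_n+\frac3{2d}\mathbb E|\zeta_n|^2+2V_n\sqrt{x_n}+5Q_n .$$

Let $x_*=\max_{n<N}x_n$, which is finite by this recursion. Let
$$\Phi=x_0+\sum_{n\le N-2}\Big(\frac3{2d}\mathbb E|\zeta_n|^2+5Q_n\Big).$$
Summing the recursion gives, for every $n<N$,
$$x_n+\frac1{8d}\sum_{i<n}x_i\le\Phi+2V\sqrt{x_*}\le\Phi+2V^2+\frac{x_*}2 .$$
Hence $x_*\le2\Phi+4V^2$, and then $\sum_{n<N}x_n\le8d(2\Phi+4V^2)$. Since $x_0\le L^2d$, the bounds (9) and (12) yield
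$$h^2\sum_nx_n\lesssim\epsilon_2^2+\eta^2 .$$
By (3), $\|\sum_n\mathsf q_n(D_n)\|_2\lesssim\epsilon_2+\eta$. Together with (11), this proves the proposition. ∎

The proof used the following smoothing estimate, whose constant does not depend on $d$.

**Lemma C.1.** *Under the assumptions of Proposition 3.1, $|\nabla_wH_t(x)|\le6L\,\omega(t)|w|$ for all $x,w$ and $t\in(t_N,t_0]$.*

*Proof.* Let $\theta=\frac12\min(t-t_N,1/L)$. Let $Y$ have density proportional to $p_{t-\theta}(y)e^{-|y-x|^2/2\theta}$. Its negative log-density has Hessian at least $I/(2\theta)$. The Brascamp–Lieb inequality (1976) therefore gives
$$\operatorname{Var}f(Y)\le2\theta\,\mathbb E|\nabla f(Y)|^2. \tag{13}$$

Put $\tilde Y=Y-\mathbb EY$, $\tilde s=s_{t-\theta}(Y)-\mathbb Es_{t-\theta}(Y)$ and $H'=H_{t-\theta}(Y)$. Differentiating $p_t=p_{t-\theta}*\varphi_\theta$ twice on the first factor gives $H_t(x)=\mathbb E[H'+\tilde s\tilde s^\top]$. Now differentiate the law of $Y$ in $x$, and use the symmetry of third derivatives:
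$$\nabla_wH_t(x)=\theta^{-1}\,\mathbb E\big[\tilde Y\,\big(H'w+(\tilde s\cdot w)\tilde s\big)^\top\big].$$

Take $|w|=1$ and a matrix $A$ with $|A|=1$. By (13),
$$\|A^\top\tilde Y\|_2\le\sqrt{2\theta},\qquad \|A\tilde s\|_2\le L\sqrt{2\theta},\qquad\|\tilde s\cdot w\|_2\le L\sqrt{2\theta}.$$
Hence $|\mathbb E[\tilde Y^\top AH'w]|\le L\sqrt{2\theta}$.

The gradient of $\tilde Y^\top A\tilde s$ is $A\tilde s+H'A^\top\tilde Y$. By (13), its standard deviation is at most $4L\theta\le2$. Since $\tilde s\cdot w$ is centred,
$$|\mathbb E[(\tilde Y^\top A\tilde s)(\tilde s\cdot w)]|\le2L\sqrt{2\theta}.$$
Thus $|\langle A,\nabla_wH_t\rangle|\le3\sqrt2\,L/\sqrt\theta\le6L\,\omega(t)$. ∎

### C.2 Convergence Rate of the Order-$k$ RNE

*Proof of Proposition 3.2.* Constants $C$ may depend on the quantities listed in the proposition. Take $h\le1$ with $Kh/T\le1/2$. Put $\eta=h^k+\epsilon_{2q}$, which we may assume finite. Let
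$$\nu=3m+5,\qquad |G|_*=\sup_z\frac{|G(z)|}{(1+|z|)^{\nu}},\qquad \Delta_n=|\hat G_n-G_n|_* .$$
Every $L^p(\gamma)$ norm with $p<\infty$ is bounded by a constant times $|\cdot|_*$.

**Step 1: normalising constants.** Taylor polynomials of $\exp$ of even degree are strictly positive. Hence $\Xi$ is convex and $\Xi(x)\ge(1+x^{2k+2})/C$. For centred $G$, Jensen's inequality gives $\gamma(\Xi(G))\ge1$ and $\gamma(e^G)\ge1$.

The derivative of $\Lambda$ at $G$ in a centred direction $D$ is $\gamma((\Xi'(G)-1)D)/\gamma(\Xi(G))$. By Hölder's inequality, with norms in $L^{2k+2}(\gamma)$, its absolute value is at most
$$C\,\frac{\|G\|+\|G\|^{2k+1}}{1+\|G\|^{2k+2}}\,\|D\|.$$
Therefore, for centred $G$ and $G'$,
$$|\Lambda(G)-\Lambda(G')|\le C\min(1,|G|_*+|G'|_*)\,|G-G'|_* . \tag{14}$$

Let $R_n=1+|X_n|+|a_n|$. We have
$$\nabla G_n(z)=\sqrt{v_n}\,\big(s_{t_{n+1}}(y_n(z))-a_n\big)+(1-v_n/h_n)z .$$
Lemma C.2 and (2) then give
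$$|G_n(z)|\le\varrho_n(1+|z|^2),\qquad \varrho_n=C\sqrt h\,R_n. \tag{15}$$

We claim that $|\log\gamma(e^{G_n})-\Lambda(G_n)|\le CR_n^2\varrho_n^{2k+3}$.

- If $\varrho_n\le1/4$, integrate $|e^x-\Xi(x)|\le|x|^{2k+3}e^{|x|}$ using (15). The claim follows because $\log$ is $1$-Lipschitz on $[1,\infty)$.
- If $\varrho_n>1/4$, it suffices to bound each term by $CR_n^2$. For $\log\gamma(e^{G_n})=-\gamma(F_n)$, use Lemma C.2. For $\Lambda(G_n)$, use (14) with $G'=0$.

Summing over $n$ and comparing with (4) gives
$$\hat\ell^{(k)}-\ell=\sum_nZ_n+O_{L^q}(h^k),\qquad Z_n=(\hat G_n-G_n)(\xi_n)-\Lambda(\hat G_n)+\Lambda(G_n). \tag{16}$$

**Step 2: accuracy of a fit.** Consider a good block $j$ whose drifts have norm at most $h^{-1/4}$. Its noise nodes lie in a fixed bounded set, and its nodes are within $Mh^{1/4}$ of them. For small $h$, the actual design matrix therefore has least singular value at least $\delta$.

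Let $P_j$ be the Taylor polynomial of degree $m$, at the origin, of $(\theta,z)\mapsto s_{t_b-h\theta}(X_b+\sqrt h\,z)$. By Lemma C.2, for $t_b-h\theta\in[t_N,t_0]$ the remainder is at most
$$Ch^k(1+|X_b|)^{2m+3}(1+|\theta|+|z|)^{3m+4}.$$
The polynomial $\hat P_j-P_j$ is the least-squares fit to the score errors plus these remainders at the nodes. Define, for every block,
$$\mathcal E_j=\sum_{i=1}^M|e_{b+i}|+h^k(1+|X_b|)^{2m+3},\qquad\text{so that}\qquad h\sum_j\|\mathcal E_j\|_{2q}^2\le C\eta^2 . \tag{17}$$
For the block under consideration, all $x$ and all $t\in[t_N,t_0]$, we obtain
$$|\hat P_j(\chi_j(t,x))-s_t(x)|\le C\mathcal E_j\,(1+|\chi_j(t,x)|)^{\nu-1}.$$

Suppose that step $n$ uses block $j$, without the fallback. Then $|\chi_j(t_{n+1},y_n(z))|\le C\,\mathcal W(1+|z|)$, where
$$\mathcal W=\begin{cases}\mathcal W_{n,j}=1+\sum_{b+M\le i<n}(1+|\xi_i|),& n\ge b+M,\\[2pt] \mathcal W_j=1+\sum_{i<b}(1+|\xi_i|),& n<b+M.\end{cases}$$
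The noise inside the block is absorbed into $C$, because the block is good. The definition of $\mathcal I_n$ now gives
$$\Delta_n\le C\sqrt h\,\mathcal E_j\,\mathcal W^\nu. \tag{18}$$

Let $\mathcal B$ be the event that no block is good or that some $|a_i|$ exceeds $h^{-1/4}$. Blocks are good independently, each with probability at least $1/2$ (Lemma C.3). Together with the moment assumption, this shows that $\mathbb P(\mathcal B)$ decays faster than every power of $h$. The fallback occurs only on $\mathcal B$, and then $\Delta_n=|G_n|_*$. By (14), (15) and Hölder's inequality, all its contributions below also decay faster than every power of $h$.

**Step 3: steps that use a past block.** Let $\Omega_n\in\mathcal F_n$ be the event that some good block has $b+M\le n$. The random function $\mathbf 1_{\Omega_n}(\hat G_n-G_n)$ is $\mathcal F_n$-measurable and centred under $\gamma$.

If step $n$ uses block $j$ on $\Omega_n$, then the next $l=\lfloor n/M\rfloor-j-1$ blocks are all bad. That event has probability at most $2^{-l}$. Both it and $\mathcal W_{n,j}$ depend only on the noise with indices $i\ge b+M$, so they are jointly independent of $\mathcal E_j$. By (18) and Cauchy–Schwarz,
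$$\|\mathbf 1_{\Omega_n}\Delta_n\|_{2q}\le C\sqrt h\sum_{j<\lfloor n/M\rfloor}\|\mathcal E_j\|_{2q}\,(1+l)^\nu\,2^{-l/(4q)}+Ch^{k+1}.$$
The weights are summable in $l$. Young's convolution inequality and (17) give
$$\sum_n\|\mathbf 1_{\Omega_n}\Delta_n\|_{2q}^2\le C\eta^2. \tag{19}$$

The variables $\mathbf 1_{\Omega_n}(\hat G_n-G_n)(\xi_n)$ are martingale differences, with $L^{2q}$ norms at most $C\|\mathbf 1_{\Omega_n}\Delta_n\|_{2q}$. By BDG, Minkowski's inequality and (19), their sum has $L^{2q}$ norm at most $C\eta$. By (14), (15) and (19),
$$\sum_n\big\|\mathbf 1_{\Omega_n}(\Lambda(\hat G_n)-\Lambda(G_n))\big\|_q\le C\sum_n\big(\sqrt h+\|\mathbf 1_{\Omega_n}\Delta_n\|_{2q}\big)\|\mathbf 1_{\Omega_n}\Delta_n\|_{2q}\le C(\eta+\eta^2).$$
Hence $\|\sum_n\mathbf 1_{\Omega_n}Z_n\|_q\le C(\eta+\eta^2)$.

**Step 4: the initial steps.** By (14), $|Z_n|\le C\Delta_n(1+|\xi_n|)^\nu$. Suppose the first good block is $j$, an event of probability at most $2^{-j}$. Then $\Omega_n$ fails exactly for $n<b+M$, and $\sum_{n<b+M}(1+|\xi_n|)^\nu\le C\mathcal W_j^\nu$. Apart from fallbacks, (18) bounds the total contribution of these steps by $C\sqrt h\,\mathcal E_j\mathcal W_j^{2\nu}$. Hölder's inequality and (17) give
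$$\Big\|\sum_n\mathbf 1_{\Omega_n^c}Z_n\Big\|_q\le C\sum_j\sqrt h\,\|\mathcal E_j\|_{2q}\,(1+j)^{2\nu}\,2^{-j/(4q)}+Ch^k\le C\eta .$$
Combining this with Step 3 and (16) completes the proof. ∎

It remains to prove the two auxiliary lemmas.

**Lemma C.2.** *For any $\mu$ and $0<t_N\le t\le t_0$,*
$$|u_t(x)|\le C(1+|x|)^2,\qquad |\partial_t^i\nabla^ju_t(x)|\le C_{ij}(1+|x|)^{2i+j}\quad(i+j\ge1).$$

*Proof.* Some ball has $\mu$-mass at least $1/2$, so $e^{-C(1+|x|)^2}\le p_t(x)\le C$. This proves the first bound.

Let $Y$ have law $\varphi_t(x-y)\mu(\mathrm dy)/p_t(x)$. Then
$$\mathbb E\,e^{|x-Y|^2/2t}=\frac{(2\pi t)^{-d/2}}{p_t(x)}\le e^{C(1+|x|)^2}.$$
Integrating the resulting Markov tail bound gives $\mathbb E|x-Y|^l\le C_l(1+|x|)^l$ for every $l$. Each entry of $\partial_t^i\nabla^jp_t/p_t$ is the expectation of a polynomial of degree at most $2i+j$ in $x-Y$, with bounded coefficients. The chain rule for $\log p_t$ gives the second bound. ∎

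**Lemma C.3.** *There is $\delta=\delta(d,k,K)>0$ such that, whenever $Kh/T\le1/2$, each block is good with probability at least $1/2$. These events are independent across blocks.*

*Proof.* Different blocks involve disjoint sets of noise variables, which gives independence.

Fix a block. Let $\mathcal P_i\subseteq\mathcal P$ be the polynomials vanishing at its first $i$ noise nodes. Given the earlier nodes, the $i$th node has a density on a hyperplane $\{\theta=\theta_i\}$, and the $\theta_i$ are distinct. So, almost surely, either $\dim\mathcal P_i<\dim\mathcal P_{i-1}$ or every element of $\mathcal P_{i-1}$ vanishes on that hyperplane.

If $\mathcal P_M\ne\{0\}$, the first alternative occurs at most $\dim\mathcal P-1$ times. A non-zero polynomial of degree at most $m$ would then vanish on $m+1$ parallel hyperplanes, which is impossible. Hence the least singular value is almost surely positive.

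The noise nodes depend continuously on the parameters $h_i/h\in[1/K,1]$ and $v_i/h_i\in[1/2,3/2]$. Goodness is defined by strict inequalities, so by Fatou's lemma its probability is lower semicontinuous in these parameters. For each parameter value, this probability increases to $1$ as $\delta\downarrow0$. The sets on which it exceeds $1/2$ thus form an increasing open cover of a compact set, and one value of $\delta$ suffices. ∎

### C.3 SMC Weights and Comparison with RNE

*Proof of Corollary 3.3.* Part 1 is the triangle inequality.

For part 2, write the denoising process in elapsed time as $\mathrm dY_r=f_r(Y_r)\,\mathrm dr+\sigma_r\,\mathrm dW_r$. The drift is uniformly Lipschitz in space. The process $\beta_r=f_r(Y_r)$ is a linear combination, with $C^1$ coefficients, of $Y_r$ and the score of the rescaled process. By the computation in (7) with $c=0$, that score is a martingale with bounded diffusion coefficient. Hence $\beta$ is an Itô process whose coefficients are bounded in $L^4$.

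At the grid times $r_n=n\Delta t$,
$$Y_{r_n}-\hat Y_n=\Delta t\sum_{i<n}\big(f_{r_i}(Y_{r_i})-f_{r_i}(\hat Y_i)\big)+\sum_{i<n}\int_{r_i}^{r_{i+1}}\big[(r_{i+1}-r)\,\mathrm d\beta_r+(\sigma_r-\sigma_{r_i})\,\mathrm dW_r\big].$$
The second sum is $O(\Delta t)$ in $L^4$ by BDG. Grönwall's inequality gives $\|Y_{r_N}-\hat Y_N\|_4=O(\Delta t)$.

The score has linear growth, and both processes have bounded moments. The exact log-density ratios along $Y$ and $\hat Y$ therefore differ by $O(\Delta t)$ in $L^2$. The same moment bounds make $U$ bounded, and Proposition 3.1 finishes the proof. ∎

*Proof of Proposition 3.4.* Apply (11) to the model, and again to the reference, whose score is exact. Subtracting gives the expansion. In the Gaussian example, $\mathcal S=0$ and
$$H_n-H_n^\pi=\frac{I}{(1+t_n)(2+t_n)}.$$
By (3), the leading term has variance between $dh/72$ and $dh/8$. ∎

### C.4 Lower Bounds

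*Proof of Proposition 3.5.* In $\mathcal C$, the trajectory is a Gaussian random walk whose law does not depend on $\mu$.

**Part 1.** Let $J=40\log(2+A)$, $\omega^2=J/h$ and $\beta=1/(2\omega^2)$. Take the data densities $p_0^\pm(x)=\varphi_1(x)(1\pm\beta\sin\omega x_1)$. Gaussian conditioning gives
$$p_t^\pm(x)=\varphi_{1+t}(x)\Big(1\pm\beta\,e^{-\omega^2t/(2+2t)}\sin\frac{\omega x_1}{1+t}\Big).$$
For $t\le1$, the logarithm of the bracket has first derivative at most $\omega^{-1}e^{-\omega^2t/4}$ and second derivative at most $2$, in absolute value. Thus the scores are $3$-Lipschitz and $|s_t(0)|\le1$.

In both instances, supply $\hat s_n=-X_n/(1+t_n)$. The observations are then identical, and
$$\epsilon_4^2\le\frac{h^2}{J}\sum_{i\ge1}e^{-Ji/2}\le h^2e^{-J/2}.$$

The two densities agree at $X_0=0$. The targets therefore satisfy $|\ell^+-\ell^-|\ge2\beta|\sin\omega X_{N,1}|$. Since $X_{N,1}\sim\mathcal N(0,1)$,
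$$\mathbb E|\sin\omega X_{N,1}|\ge\mathbb E\sin^2\omega X_{N,1}=\frac{1-e^{-2\omega^2}}2\ge\frac25 .$$
In one of the two instances, the expected error is thus at least $2\beta/5=h/(5J)$. By (5),
$$B\ge\frac1{5J}-Ae^{-J/4}\ge\frac1{5J}-(2+A)^{-9}\ge\frac1{10J}.$$

**Part 2.** Take $N=\lfloor d/2\rfloor\ge2d/5$ and $T=Nh$, and let $h\to0$ with $d$ fixed. Let $G$ be a symmetric centred Gaussian matrix, independent of the trajectory. Its upper-triangular entries are independent, with variance $2$ on the diagonal and $1$ off it. The standard tail bound (Davidson and Szarek, 2001) is
$$\mathbb P\big(\|G\|_{\rm op}>4\sqrt d\big)\le2e^{-d}<0.04 .$$

Put $P=I+G/(8\sqrt d)$ and supply $\hat s_n=-PX_n$. Call $G$ *admissible* if $\|G\|_{\rm op}\le4\sqrt d$. In that case $\frac12I\preceq P\preceq\frac32I$, and we take $\mu=\mathcal N(0,P^{-1})$. Then $s_t(x)=-P(I+tP)^{-1}x$, so $|e_n|\le\frac94T|X_n|$ and $\epsilon_4=O_d(h^2)$. For small $h$ the instance lies in $\mathcal C$, and
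$$\ell=-\tfrac12X_N^\top PX_N+\tfrac12\log\det(I+TP)=\ell'+O_d(h^2),\qquad \ell'=-\tfrac12X_N^\top PX_N+\tfrac T2\operatorname{tr}P .$$

Now work under the unrestricted law of $G$. Condition on the trajectory, on $GX_1,\dots,GX_N$ and on the estimator's own randomness. This fixes $\hat\ell$. By orthogonal invariance, the compression of $G$ to the orthogonal complement of $X_1,\dots,X_N$ is still a matrix of the same Gaussian ensemble. Its trace has variance $2(d-N)\ge d$. So $\ell'$ is conditionally Gaussian with standard deviation at least $T/16$, and
$$\mathbb P\big(|\hat\ell-\ell'|\ge T/32\big)\ge\mathbb P\big(|\mathcal N(0,1)|\ge1/2\big)>0.6 .$$

It follows that, for some fixed admissible $G$, this event has probability at least $1/2$. For that instance,
$$\mathbb E|\hat\ell-\ell|\ge\frac T{64}-O_d(h^2)\ge\frac{dh}{160}-O_d(h^2).$$
Substituting into (5), dividing by $h$ and letting $h\to0$ gives $B\ge d/160$. ∎
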